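\documentclass[fleqn,11pt,oneside]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{observation}[remark]{Observation}

\newcommand{\ai}{\operatorname{Ai}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
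\begin{minipage}{5.8in}
A nonzero square-integrable function and its Airy transform cannot both vanish
near $-\infty$. This uncertainty principle does not say which values of the
two functions can be prescribed. In this paper, we prove an exact
interpolation formula for the Airy transform, analogous to the formula of
Radchenko and Viazovska for the Fourier transform. Let $a_1,a_2,\dots$ be the
zeros of the Airy function, and let $\alpha,\beta>0$ satisfy
$\alpha^3+\beta^3=1$. We show that every Schwartz function is determined by its
values at the points $\alpha a_n$ and the values of its Airy transform at the
points $\beta a_n$, that any two rapidly decreasing sequences occur as these
values, and that the interpolation series converges in the Schwartz space. The
statement becomes false if $\alpha^3+\beta^3\ne1$, or if the second set of nodes
is shifted by any nonzero amount. The proof rests on the fact that continuing
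the Dirichlet eigenfunctions of the Airy differential operator across the
boundary is a causal isometry of $L^2(\mathrm{d}t/t)$. As applications, we
obtain a two-time sampling theorem for Schwartz solutions of the linear
Korteweg--de Vries equation, and we show that every tempered paraxial field in
one transverse dimension is a unique series of non-diffracting Airy beams
placed at the Airy zeros, with coefficients of polynomial growth and
convergence in the sense of distributions.

\medskip
\noindent{\bf Keywords:}
{\it Airy transform; Interpolation formula; Uncertainty principle; Volterra
operator; Linear KdV equation; Airy beam}
\end{minipage}

\vspace{0.6in}
{\large\bf On Interpolation from the Values of a Function\\ and Its Airy
Transform}

\medskip
\end{center}

\tableofcontents

\section{Introduction}

The Airy transform
\begin{align}
\cA[f](x)=\int_{-\infty}^\infty \ai(x+y)f(y)\d y
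\end{align}
plays the same role at the soft edge of random matrix theory that the Fourier
transform plays in the bulk. Its truncation to a half-line is the Airy integral
operator, whose eigenvalues determine the Tracy--Widom distributions
\cite{tw}. Up to a reflection, it is also the propagator of the linear
Korteweg--de Vries (KdV) equation, and it resolves an optical field into Airy
beams. In their study of the Airy integral operator, Shen and Serkh \cite{ss}
began a Slepian-type theory for this transform. They introduced
Airy-bandlimited functions, proved an uncertainty principle, and identified its
extremal functions. Their results restrict what $f$ and $\cA[f]$ can do at the
same time. It is natural to ask for the exact form of this restriction: is
there a discrete set of values of $f$ and $\cA[f]$ which can be chosen freely,
and which determines everything else?

For the Fourier transform, two approaches to this question have been
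developed. The first is arithmetic. Radchenko and Viazovska \cite{rv} used
modular forms to show that an even Schwartz function is determined by the
values of $f$ and $\hat f$ at the points $\sqrt n$, and that the only relation
among these values is the Poisson summation formula. Related formulas appear in
\cite{ckmrv,brs}, and small perturbations of the nodes are treated in
\cite{rs}. The second approach is analytic. Kulikov, Nazarov, and Sodin
\cite{kns} used the Wirtinger inequality to obtain uniqueness and
reconstruction for general nodes of supercritical density, and Lysen
\cite{lysen} found uniqueness pairs of critical density. Uniqueness theorems of
this kind for Schr\"odinger equations are proved in \cite{kr,jpr}. The formulas
in \cite{kns,lysen} are redundant, so the samples cannot be prescribed freely.

These results do not transfer to the Airy transform. On phase space, $\cA$ acts
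by the nonlinear map $(x,k)\mapsto(-x-k^2,-k)$, so it does not belong to the
metaplectic representation, which is where the modular forms come from. To our
knowledge, no interpolation formula of this kind was known for it.

In this paper, we prove that an exact formula exists, and that its nodes are
the zeros $0>a_1>a_2>\cdots$ of the Airy function. More specifically, suppose
that $\alpha,\beta>0$ and $\alpha^3+\beta^3=1$. We show that there exist
Schwartz functions $p_n,q_n$ such that
\begin{align}
f=\sum_{n=1}^\infty f(\alpha a_n)\,p_n+\sum_{n=1}^\infty \cA[f](\beta a_n)\,q_n
\label{intro}
\end{align}
for every Schwartz function $f$, and that the two sequences of samples are
subject to no condition except rapid decay (Theorem~\ref{thm:main}). No
symmetry of $f$ is assumed, and all of the nodes are negative. We also show that
the nodes attain a lower bound on the density which holds for every stable
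reconstruction (Theorem~\ref{thm:density}), and that the result fails if the
relation $\alpha^3+\beta^3=1$ is violated or the second set of nodes is shifted
(Theorem~\ref{thm:rigid}).

We prove (\ref{intro}) in a dual form: the functions $\ai(a_n+t/\alpha)$ and
$\ai(a_n-t/\beta)$ together are a basis of the tempered distributions on the
line (Theorem~\ref{thm:basis}). A basis of a similar type, related to the
Fourier formula, is constructed in \cite{hyp}. In our case, each of the two
families is an orthogonal basis on one half-line. A series in the first family
is determined for $t<0$ by its values for $t>0$, through a Volterra operator.
The expansion problem therefore becomes a Volterra equation, which can be
solved on every bounded interval. The difficulty is that the usual estimates
allow the solution to grow faster than any polynomial. We overcome it by
showing that the continuation from $t>0$ to $t<0$ is an isometry of
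$L^2(\mathrm{d}t/t)$, and that this forces polynomial growth.

Finally, in Section~\ref{sec:app}, we describe two applications. One is a
sampling theorem for the linear KdV equation. The other replaces the continuous
superpositions of Airy beams used in \cite{ss} by a unique discrete
superposition, convergent in the sense of distributions.

\section{Mathematical Preliminaries}

In this section, we fix the notation and collect the standard facts that we
need.

\subsection{Spaces of functions and sequences}

We denote by $\cS$ the Schwartz space on $\R$, by $\cS[t_0,\infty)$ the space of
restrictions of its elements to $[t_0,\infty)$, by $\cS'$ the tempered
distributions, and by $\cD'$ all distributions on $\R$. The pairing
$\langle\cdot,\cdot\rangle$ is bilinear, and distributions converge in the weak
sense. We denote by $\cS'_+$ the space of tempered distributions whose support
is contained in the open half-line $(1,\infty)$. We write $J[F](t)=F(-t)$, and
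$F_\pm(t)=F(\pm t)$ for $t\ge0$.

The Fr\'echet space of sequences that decay faster than every power of $n$ is
denoted by $\fs$. Its dual $\fs'$ consists of the sequences of polynomial growth.
The following criterion is Theorem~37.2 in \cite{treves}.

\begin{theorem}\label{thm:onto}
A continuous linear map between Fr\'echet spaces is surjective if and only if
its transpose is injective and has weak-$*$ closed range.
\end{theorem}

\subsection{The Airy function and its zeros}

The facts in this subsection and the next one can be found in
\cite{dlmf,vallee}. The Airy function satisfies $\ai''(x)=x\ai(x)$ and
$|\ai(x)|\le C(1+|x|)^{-1/4}$, and it is not in $L^2(\R)$. Each of its derivatives
has polynomial growth on $\R$ and decays faster than exponentially at
$+\infty$. Its zeros are simple, and, as $n\to\infty$,
\begin{align}
|a_n|\sim(3\pi n/2)^{2/3},\qquad a_n-a_{n+1}\to0,\qquad
\ai'(a_n)^2\sim|a_n|^{1/2}/\pi. \label{zeros}
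\end{align}

\begin{definition}
For $\gamma>0$ and $t\in\R$, let
\begin{align}
u_{n,\gamma}(t)=\ai(a_n+t/\gamma),\qquad
D_\gamma=-\frac{d^2}{dt^2}+\frac{t}{\gamma^3}.
\end{align}
\end{definition}

We have $D_\gamma u_{n,\gamma}=\gamma^{-2}|a_n|u_{n,\gamma}$ and $u_{n,\gamma}(0)=0$.
On $[0,\infty)$, these functions are the Dirichlet eigenfunctions of $D_\gamma$.
They form a complete orthogonal system in $L^2[0,\infty)$, with squared norms
$\gamma\ai'(a_n)^2$.

\begin{observation}\label{obs:conv}
Every seminorm of $u_{n,\gamma}$ in $\cS[0,\infty)$ has polynomial growth in $n$.
Hence, if a function in $L^2[0,\infty)$ has rapidly decreasing coefficients in
this system, then its expansion converges in $\cS[0,\infty)$.
\end{observation}

\subsection{The Airy transform}

\begin{definition}
For $\gamma>0$, let
\begin{align}
\cA_\gamma[F](x)=\frac1\gamma\int_{-\infty}^\infty
\ai\Bigl(\frac{x+t}{\gamma}\Bigr)F(t)\d t,
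\end{align}
so that $\cA=\cA_1$.
\end{definition}

With the convention $\hat F(k)=\int F(t)e^{-ikt}\d t$, we have
\begin{align}
\widehat{\cA_\gamma[F]}(k)=e^{i\gamma^3k^3/3}\hat F(-k). \label{mult}
\end{align}
Thus $\cA_\gamma$ is a unitary involution of $L^2(\R)$ and an automorphism of
$\cS$. It also follows from (\ref{mult}) that
\begin{align}
\cA\cA_\alpha=\cA_\beta J\quad\text{when}\quad\alpha^3+\beta^3=1. \label{group}
\end{align}
By definition,
\begin{align}
\langle u_{n,\gamma},F\rangle=\gamma\,\cA_\gamma[F](\gamma a_n). \label{sample}
\end{align}
For $F\in\cS$, this sequence belongs to $\fs$, and it depends continuously on
$F$.

\begin{definition}
We denote by $\cU_\gamma$ the space of all sums $\sum_n c_nu_{n,\gamma}$ with
$(c_n)\in\fs'$.
\end{definition}

By (\ref{sample}), these series converge in $\cS'$. A sum determines its
coefficients, since $\cA_\gamma[F]$ can be chosen to be a bump function at a
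single node.

\subsection{Volterra operators}

We use the same letter for an integral operator and its kernel. All integrals
are oriented. We call
\begin{align}
P[w](t)=\int_{-t}^tP(t,s)w(s)\d s
\end{align}
a \emph{symmetric Volterra operator} if $P$ is an entire function on $\C^2$.

\begin{lemma}\label{lem:sym}
Let $P$ and $Q$ be symmetric Volterra operators.
\begin{enumerate}
\item $P$ extends to a continuous operator on $\cD'$, and the restriction of
$P[w]$ to $(-T,T)$ depends only on the restriction of $w$ to $(-T,T)$.
\item $PQ$ is a symmetric Volterra operator whose kernel vanishes for $s=\pm t$.
\item $I+P$ is invertible on $\cD'$, and $(I+P)^{-1}-I$ is a symmetric Volterra
operator whose kernel equals $-P(t,s)$ for $s=\pm t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, the transpose of $P$ and the kernel of $PQ$ are
\begin{align}
P^\tr[F](s)&=\int_s^\infty\bigl(P(t,s)F(t)-P(-t,s)F(-t)\bigr)\d t,\\
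(PQ)(t,s)&=\int_s^t\bigl(P(t,r)Q(r,s)-P(t,-r)Q(-r,s)\bigr)\d r. \label{comp}
\end{align}
Both integrands are odd in the variable of integration, so the signs of the
finite limits do not matter. The first formula shows that $P^\tr$ maps
$C_c^\infty(-T,T)$ continuously into itself, which proves the first claim. The
second formula proves the second claim. Suppose that $|P|\le C$ on the polydisc
$|t|,|s|\le T$. Integrating along the segment from $s$ to $t$ in (\ref{comp}), we
find by induction that
\begin{align}
|P^j(\pm t,s)|\le C\,\frac{(2C|t-s|)^{j-1}}{(j-1)!}
\end{align}
on this polydisc. The Neumann series therefore converges to an entire kernel,
and the third claim follows from the second.
\end{proof}

Identities between such operators need only be checked on smooth functions,
which are dense in $\cD'$.

We also use ordinary Volterra operators $P[h](t)=\int_{t_0}^tP(t,s)h(s)\d s$,
where $t_0$ is $0$ or $1$. For these, the kernel of a product vanishes on the
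diagonal, and $I+P$ is inverted on bounded intervals by its Neumann series.

\begin{definition}
A kernel is \emph{tempered} on $t_0\le s\le t$ if it is smooth there, and each of
its derivatives, including the kernel itself, is bounded by a polynomial in
$t$.
\end{definition}

Operators with tempered kernels form an algebra. Their transposes
$P^\tr[F](s)=\int_s^\infty P(t,s)F(t)\d t$ are continuous on $\cS[t_0,\infty)$, and
$P^\tr[F]$ vanishes on any half-line $[s_0,\infty)$ on which $F$ does.
Consequently, $P$ acts on $\cS'_+$ by duality.

\subsection{The transformation operator}

The following construction is classical (see Section~1.2 of \cite{marchenko}).

\begin{lemma}\label{lem:V}
For each $\gamma>0$, there is a symmetric Volterra operator $V_\gamma$, with real
kernel on $\R^2$, such that
\begin{align}
V_\gamma(t,t)=\frac{t^2}{4\gamma^3},\qquad V_\gamma(t,-t)=0, \label{Vdiag}
\end{align}
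and such that $\cV_\gamma=I+V_\gamma$ satisfies
\begin{align}
D_\gamma\cV_\gamma[w]=-\cV_\gamma[w''],\qquad w\in\cD'. \label{inter}
\end{align}
For smooth $w$, the functions $w$ and $\cV_\gamma[w]$ have the same value and
first derivative at $0$.
\end{lemma}

\begin{proof}
Let $\kappa=\gamma^{-3}$. Picard iteration gives an entire solution of
\begin{align}
Z(x,y)=\frac{\kappa x^2}{4}+\kappa\int_0^x\!\!\int_0^y(x'+y')Z(x',y')\d y'\d x'.
\end{align}
The kernel $V(t,s)=Z\bigl(\frac{t+s}2,\frac{t-s}2\bigr)$ satisfies (\ref{Vdiag})
and $V_{tt}-V_{ss}=\kappa tV$. Two integrations by parts give
\begin{align}
\cV[w]''(t)-\cV[w''](t)=2w(t)\frac{d}{dt}V(t,t)
+\int_{-t}^t(V_{tt}-V_{ss})w\d s=\kappa t\,\cV[w](t).
\end{align}
The last claim holds because $V(0,0)=0$.
\end{proof}

\section{Analytical Apparatus}

In this section, we first solve the expansion problem without any growth
condition. We then study the continuation of Airy series across the origin,
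and use it to control growth. Throughout the section, $\alpha,\beta,\gamma$ are
arbitrary positive numbers, and
\begin{align}
\mu=\tfrac12(\alpha^{-3}+\beta^{-3}).
\end{align}

\subsection{A decomposition of all distributions}

\begin{definition}
We denote by $\cU_\gamma^\loc$ the space of all $\cV_\gamma[w]$ with $w\in\cD'$ odd.
\end{definition}

By Lemma~\ref{lem:V} and uniqueness for the initial value problem,
$u_{n,\gamma}$ is a multiple of $\cV_\gamma[\sin(|a_n|^{1/2}t/\gamma)]$. The space
$\cU_\gamma^\loc$ is closed in $\cD'$, since $\cV_\gamma^{-1}$ is continuous. Thus,
\begin{align}
\cU_\gamma\subset\cU_\gamma^\loc. \label{incl}
\end{align}

\begin{theorem}\label{thm:local}
$\cD'=\cU_\alpha^\loc\oplus J\cU_\beta^\loc$.
\end{theorem}

\begin{proof}
Let $\widetilde\cV=J\cV_\beta J$. The space $J\cU_\beta^\loc$ is the image of the
odd distributions under $\widetilde\cV$, and $\widetilde\cV-I$ has the kernel
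$-V_\beta(-t,-s)$. By Lemma~\ref{lem:sym} and (\ref{Vdiag}), we have
$\widetilde\cV^{-1}\cV_\alpha=I+W$, where $W$ is a symmetric Volterra operator with
\begin{align}
W(t,t)=\mu t^2/2,\qquad W(t,-t)=0.
\end{align}
We must show that, for each $G\in\cD'$, the equation
\begin{align}
w_1+W[w_1]+w_2=\widetilde\cV^{-1}[G]
\end{align}
has exactly one solution with $w_1$ and $w_2$ odd. The odd part of this equation
determines $w_2$ from $w_1$. It remains to show that the map $E$, which takes
$w$ to the even part of $W[w]$, is a bijection from odd to even distributions.

On odd distributions, $E$ agrees with the symmetric Volterra operator with
kernel
\begin{align}
\tfrac14\bigl(W(t,s)-W(-t,s)-W(t,-s)+W(-t,-s)\bigr).
\end{align}
This kernel is odd in each variable, so it equals $ts\,B(t,s)$, where $B$ is
entire, is even in each variable, and satisfies $B(t,\pm t)=\mu/4$. In other
words,
\begin{align}
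E[w]=t\,B[tw]. \label{factor}
\end{align}

Multiplication by $t$ and differentiation are both surjective on $\cD'$, and both
reverse parity. Their null spaces are spanned by the even distributions
$\delta$ and $1$, respectively. Each of them is therefore a bijection from odd
to even distributions. If $v$ is even, then $B[v]$ is odd, and
\begin{align}
B[v]'=\frac\mu2v+B_t[v],
\end{align}
where $B_t$ is the symmetric Volterra operator with kernel $\partial_tB$. This
operator commutes with $J$, so, by Lemma~\ref{lem:sym}, $\frac\mu2I+B_t$ is a
bijection of the even distributions. Hence $B$ is a bijection from even to odd
distributions, and (\ref{factor}) expresses $E$ as a product of three
bijections.
\end{proof}

\subsection{The reflection operator}

An element of $\cU_\gamma^\loc$ is determined on $[-T,0]$ by its values on $[0,T]$,
at least when it is continuous. Reflection laws of this Volterra type go back
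to Lewy \cite{lewy}. To write the law down, suppose that $w$ is continuous and
odd. For $t\ge0$,
\begin{align}
\cV_\gamma[w](\pm t)=\pm(I+V^\pm)[w](t),
\end{align}
where $V^\pm$ are the ordinary Volterra operators on $[0,\infty)$ with kernels
$V_\gamma(\pm t,s)-V_\gamma(\pm t,-s)$.

\begin{definition}
The \emph{reflection operator} is
\begin{align}
R_\gamma=-(I+V^-)(I+V^+)^{-1}=-I+K_\gamma,
\end{align}
where $K_\gamma=(V^+-V^-)(I+V^+)^{-1}$.
\end{definition}

By construction, if $u=\cV_\gamma[w]$ with $w$ continuous and odd, then
\begin{align}
u_-=R_\gamma[u_+]. \label{reflect}
\end{align}
This applies, in particular, to $u=u_{n,\gamma}$. The operator $R_\gamma$ is
bounded on $L^2[0,T]$ for every $T$. The kernel $K_\gamma$ is entire, and is real
on $\R^2$. Since $V^\pm(t,0)=0$ and $V^\pm(t,t)=\pm t^2/(4\gamma^3)$, it satisfies
\begin{align}
K_\gamma(t,0)=0,\qquad K_\gamma(t,t)=\frac{t^2}{2\gamma^3}. \label{Kbdry}
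\end{align}

\begin{theorem}\label{thm:K}
The kernel $K_\gamma$ is tempered on $0\le s\le t$.
\end{theorem}

\begin{proof}
We write $\kappa=\gamma^{-3}$ and omit the subscript $\gamma$. Let
$h\in C_c^\infty(0,\infty)$, and let $w$ be the odd extension of
$(I+V^+)^{-1}[h]$. Then $w$ is smooth, and $\cV[w]_+=h$. Applying (\ref{reflect})
to $\cV[w]$ and to $D\cV[w]=-\cV[w'']$, we obtain
\begin{align}
R[-h''+\kappa th]=-R[h]''-\kappa tR[h].
\end{align}
Evaluating this identity to the right of the support of $h$ shows that
\begin{align}
K_{tt}-K_{ss}+\kappa(t+s)K=0,\qquad 0\le s\le t. \label{KG}
\end{align}
Since the coefficient $\kappa(t+s)$ is nonnegative, we can use the energy
\begin{align}
e(t)=\int_0^t\bigl(K_t^2+K_s^2+\kappa(t+s)K^2\bigr)\d s.
\end{align}
By (\ref{Kbdry}) and (\ref{KG}),
\begin{align}
e'(t)&=(K_t+K_s)^2(t,t)+2\kappa tK(t,t)^2+\kappa\int_0^tK^2\d s\notag\\
&\le\kappa^2t^2+\tfrac12\kappa^3t^5+e(t)/t.
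\end{align}
It follows that $e(t)\le C(1+t)^6$. As $|K(t,s)|^2\le t\,e(t)$, the kernel has
polynomial growth.

We treat the derivatives by induction on their order $j\ge1$. Let
$\partial_\pm=\partial_t\pm\partial_s$, so that (\ref{KG}) reads
$\partial_+\partial_-K=-\kappa(t+s)K$. This equation expresses the mixed
derivatives of order $j$, and also $\partial_-\partial_+^jK$ and
$\partial_+\partial_-^jK$, through derivatives of order less than $j$. On the
diagonal, $\partial_+^jK$ is a polynomial by (\ref{Kbdry}). Integrating from the
diagonal in the direction $\partial_-$ gives a polynomial bound for
$\partial_+^jK$. On the line $s=0$, we have $(\partial_++\partial_-)^jK=0$, which
bounds $\partial_-^jK$ there. Integrating from this line in the direction
$\partial_+$ bounds $\partial_-^jK$ everywhere.
\end{proof}

\subsection{The reflection operator is an isometry}

Let $\cH=L^2\bigl((0,\infty),\mathrm{d}t/t\bigr)$. The next theorem is where we use
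the fact that $\ai(x+t)$ satisfies a differential equation in $x$ as well as in
$t$. The same bispectral property underlies the commuting differential operator
of \cite{tw,ss}.

\begin{theorem}\label{thm:iso}
For all $m,n\ge1$,
\begin{align}
\int_{-\infty}^\infty\ai(a_m+t)\ai(a_n+t)\,\frac{\mathrm{d}t}{t}=0. \label{null}
\end{align}
Furthermore, $\|R_\gamma[h]\|_\cH=\|h\|_\cH$ for all $h\in\cH$.
\end{theorem}

\begin{proof}
Let $\phi$ equal $\ai$ on $[a_n,\infty)$ and zero elsewhere. This function is
continuous, and it vanishes at every $a_m$. Integrating the identity
\begin{align}
\frac{d}{dx}\bigl(\ai(x)\ai'(x+t)-\ai'(x)\ai(x+t)\bigr)=t\ai(x)\ai(x+t)
\end{align}
over $[a_n,\infty)$, we get
\begin{align}
\cA[\phi](t)=\ai'(a_n)\frac{\ai(a_n+t)}{t}.
\end{align}
The right side is continuous and is $O(|t|^{-5/4})$, so it is integrable. Its
Airy transform is thus given by an absolutely convergent integral and is
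continuous. Since $\cA^2=I$, this transform equals $\phi$ at every point.
Evaluating it at $a_m$ gives (\ref{null}).

The measure $\mathrm{d}t/t$ is invariant under dilations. Hence, by (\ref{null})
and (\ref{reflect}), $R_\gamma$ preserves the $\cH$-norm of every finite linear
combination of the functions $(u_{n,\gamma})_+$. Such combinations are dense in
$\cH$. Indeed, by (\ref{sample}) and Observation~\ref{obs:conv}, the expansion of
any $h\in C_c^\infty(0,\infty)$ converges in $\cS[0,\infty)$. Its partial sums
vanish at $0$, so it also converges in $\cH$. Finally, $R_\gamma$ is continuous
from $\cH$ to $L^2[0,T]$ for every $T$, so it coincides with the isometric
extension from this dense subspace.
\end{proof}

\subsection{Polynomial bounds for a Volterra equation of the first kind}

The following theorem converts the isometry into a growth estimate. The first
step of the proof is the stored-energy inequality familiar from the theory of
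passive systems \cite{willems}.

\begin{theorem}\label{thm:volterra}
Let $M$ be a Volterra operator on $[1,\infty)$ whose kernel is tempered and
satisfies $M(t,t)=\mu t^2$. Suppose that $I-M$ is a contraction of
$L^2([1,\infty),\mathrm{d}t/t)$, and let
\begin{align}
N(t,s)=\frac{\partial_tM(t,s)}{\mu t^2}. \label{Ndef}
\end{align}
Then $(I+N)^{-1}=I+Q$, where $Q$ is tempered on $1\le s\le t$. Furthermore, $M$
maps $\cS'_+$ onto itself.
\end{theorem}

\begin{proof}
The kernel $N$ is tempered, and
\begin{align}
M[h]'=\mu t^2(I+N)[h]. \label{dM}
\end{align}
The Neumann series gives $(I+N)^{-1}=I+Q$ with $Q$ continuous. Let $p$ be
continuous on $[1,\infty)$, and put $h=(I+Q)[p]$ and $g=M[h]$. By (\ref{dM}),
$g(t)=\mu\int_1^ts^2p(s)\d s$. Fix $T\ge1$, and let
\begin{align}
h^*=\max_{[1,T]}|h|,\qquad p^*=\max_{[1,T]}|p|.
\end{align}
Below, the constants $C\ge1$ and $b\ge0$ depend only on $M$.

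For $1\le\tau\le T$, define
\begin{align}
z_\tau(t)=\int_1^\tau M(t,s)h(s)\d s,\qquad t\ge\tau.
\end{align}
We apply $I-M$ to the function that equals $h$ on $[1,\tau]$ and vanishes for
$t>\tau$. The result equals $h-g$ on $[1,\tau]$, and $-z_\tau$ for $t>\tau$. Since
$I-M$ is a contraction,
\begin{align}
\int_\tau^\infty|z_\tau|^2\frac{\mathrm{d}t}{t}
\le\int_1^\tau\bigl(|h|^2-|h-g|^2\bigr)\frac{\mathrm{d}t}{t}
\le2\int_1^\tau|h||g|\frac{\mathrm{d}t}{t}\le CT^3h^*p^*. \label{stored}
\end{align}
Since $M$ is tempered, we also have $|z_\tau''|\le CT^bh^*$ on $[\tau,\tau+1]$. By
Taylor's formula and scaling, every $C^2$ function $z$ satisfies
\begin{align}
|z'(\tau)|\le C\Bigl(\epsilon^{-3/2}\|z\|_{L^2[\tau,\tau+\epsilon]}
+\epsilon\max_{[\tau,\tau+\epsilon]}|z''|\Bigr),\qquad 0<\epsilon\le1.
\label{taylor}
\end{align}
The equation $(I+N)[h]=p$ states that $h(\tau)=p(\tau)-z_\tau'(\tau)/(\mu\tau^2)$.
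Combining it with (\ref{stored}) and (\ref{taylor}), and maximizing over $\tau$,
we obtain
\begin{align}
h^*\le p^*+C\epsilon^{-3/2}T^2\sqrt{h^*p^*}+C\epsilon T^bh^*.
\end{align}
The choice $\epsilon=1/(2CT^b)$ absorbs the last term, and gives
\begin{align}
h^*\le C\,T^{4+3b}p^*,
\end{align}
with a new constant $C$.

As $p$ was arbitrary, $\int_1^t|Q(t,s)|\d s$ has polynomial growth. The identity
$Q=-N-QN$ then shows that $Q(t,s)$ has polynomial growth. Differentiating
$Q=-N-NQ$ in $t$, and $Q=-N-QN$ in $s$, we find that
\begin{align}
Q_t(t,s)&=-N_t(t,s)-N(t,t)Q(t,s)-\int_s^tN_t(t,r)Q(r,s)\d r,\\
Q_s(t,s)&=-N_s(t,s)+Q(t,s)N(s,s)-\int_s^tQ(t,r)N_s(r,s)\d r.
\end{align}
By induction on the order of the derivative, $Q$ is tempered.

Finally, given $G\in\cS'_+$, let $H=(I+Q)[G'/(\mu t^2)]\in\cS'_+$. Formula
(\ref{dM}) extends to $\cS'_+$ by duality, and gives $M[H]'=G'$. Both $M[H]$ and
$G$ vanish for $t<1$, so $M[H]=G$.
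\end{proof}

\begin{corollary}\label{cor:M}
The conclusions of Theorem~\ref{thm:volterra} hold for
\begin{align}
M=I-R_\beta R_\alpha=K_\alpha+K_\beta-K_\beta K_\alpha. \label{Mdef}
\end{align}
\end{corollary}

\begin{proof}
The kernel is tempered by Theorem~\ref{thm:K}, it equals $\mu t^2$ on the
diagonal by (\ref{Kbdry}), and $I-M$ is an isometry by Theorem~\ref{thm:iso}.
\end{proof}

\subsection{Construction of Airy series}

The next identity describes how samples at the Airy zeros fold the negative
half-line onto the positive one.

\begin{theorem}[Aliasing formula]\label{thm:alias}
For $F\in\cS$,
\begin{align}
F_++R_\gamma^\tr[F_-]=\sum_{n=1}^\infty
\frac{\cA_\gamma[F](\gamma a_n)}{\ai'(a_n)^2}\,u_{n,\gamma}\quad\text{on }[0,\infty),
\label{alias}
\end{align}
with convergence in $\cS[0,\infty)$.
\end{theorem}

\begin{proof}
The left side belongs to $\cS[0,\infty)$ by Theorem~\ref{thm:K}. By
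(\ref{reflect}) and Fubini's theorem, its integral against $u_{n,\gamma}$ over
$[0,\infty)$ equals $\langle u_{n,\gamma},F\rangle$. The claim now follows from
(\ref{sample}) and Observation~\ref{obs:conv}.
\end{proof}

\begin{remark}
If $\gamma=1$ and $F_-=0$, then $\cA[F]$ is Airy-bandlimited in the sense of
\cite{ss}, and (\ref{alias}) reduces to a case of Kramer's sampling theorem
\cite{kramer}.
\end{remark}

\begin{corollary}\label{cor:cont}
If $h\in\cS'_+$, then $h+JR_\gamma[h]\in\cU_\gamma$.
\end{corollary}

\begin{proof}
Applying $h$ to both sides of (\ref{alias}) and using (\ref{sample}), we get
\begin{align}
\langle h+JR_\gamma[h],F\rangle=\sum_{n=1}^\infty
\frac{\langle h,u_{n,\gamma}\rangle}{\gamma\ai'(a_n)^2}\,\langle u_{n,\gamma},F\rangle.
\end{align}
The coefficients have polynomial growth by Observation~\ref{obs:conv}.
\end{proof}

\begin{lemma}\label{lem:ext}
Every element of $\cU_\gamma^\loc$ agrees on $(-2,2)$ with an element of
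$\cU_\gamma$.
\end{lemma}

\begin{proof}
Let $u=\cV_\gamma[w]$ with $w$ odd. On $(-2,2)$, we have $w=(-1)^jw_0^{(2j)}$ for
some $j$ and some continuous function $w_0$, which we may replace by its odd
part. Let $v=\cV_\gamma[w_0]$. By Lemma~\ref{lem:sym} and (\ref{inter}),
$u=D_\gamma^jv$ on $(-2,2)$.

Let $\sum_nc_nu_{n,\gamma}$ be the orthogonal expansion on $[0,\infty)$ of the
function that equals $v$ on $[0,2]$ and vanishes for $t>2$. The coefficients are
bounded. Since $v$ and all $u_{n,\gamma}$ satisfy (\ref{reflect}), and $R_\gamma$ is
bounded on $L^2[0,2]$, the series converges to $v$ in $L^2[-2,2]$. Therefore,
$u=\sum_nc_n(|a_n|/\gamma^2)^ju_{n,\gamma}$ on $(-2,2)$.
\end{proof}

\section{The Interpolation Formula}

In this section, we prove the interpolation formula, describe how the
reconstruction is carried out, and show that the result is sharp.

\subsection{A basis of the tempered distributions}

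\begin{theorem}\label{thm:basis}
Let $\alpha,\beta>0$. Every $G\in\cS'$ has a unique expansion
\begin{align}
G(t)=\sum_{n=1}^\infty c_n^+\ai(a_n+t/\alpha)+\sum_{n=1}^\infty c_n^-\ai(a_n-t/\beta),
\label{basis}
\end{align}
convergent in $\cS'$, with $(c_n^\pm)\in\fs'$.
\end{theorem}

\begin{proof}
By (\ref{incl}) and Theorem~\ref{thm:local}, $\cU_\alpha\cap J\cU_\beta=\{0\}$. Each
of the two series determines its coefficients, so the expansion is unique.

To prove existence, we write $G=u+Jv$ with $u\in\cU_\alpha^\loc$ and
$v\in\cU_\beta^\loc$, using Theorem~\ref{thm:local}. By Lemma~\ref{lem:ext}, after
subtracting an element of $\cU_\alpha+J\cU_\beta$, we may assume that $G$ vanishes
on $(-2,2)$. Then $G=G_1+JG_2$ with $G_1,G_2\in\cS'_+$. By Corollary~\ref{cor:M},
there is an $h_1\in\cS'_+$ such that
\begin{align}
h_1-R_\beta R_\alpha[h_1]=G_1-R_\beta[G_2].
\end{align}
Let $h_2=G_2-R_\alpha[h_1]\in\cS'_+$. Then $h_1+R_\beta[h_2]=G_1$, and so
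\begin{align}
G=\bigl(h_1+JR_\alpha[h_1]\bigr)+J\bigl(h_2+JR_\beta[h_2]\bigr).
\end{align}
By Corollary~\ref{cor:cont}, the right side belongs to $\cU_\alpha+J\cU_\beta$.
\end{proof}

\begin{corollary}\label{cor:dual}
For all $\alpha,\beta>0$, the map
\begin{align}
F\mapsto\Bigl(\bigl(\cA_\alpha[F](\alpha a_n)\bigr)_{n\ge1},\
\bigl(\cA_\beta J[F](\beta a_n)\bigr)_{n\ge1}\Bigr)
\end{align}
is a topological isomorphism from $\cS$ onto $\fs\times\fs$.
\end{corollary}

\begin{proof}
The map is continuous. By (\ref{sample}), its transpose takes
$(\alpha c^+,\beta c^-)$ to the right side of (\ref{basis}), so the transpose is a
bijection from $\fs'\times\fs'$ onto $\cS'$. The map is therefore injective, and it
is surjective by Theorem~\ref{thm:onto}. Its inverse is continuous by the open
mapping theorem.
\end{proof}

\subsection{Interpolation at the zeros of the Airy function}

\begin{definition}
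For $\alpha,\beta>0$ and $c\in\R$, let
$\Sigma_{\alpha,\beta,c}\colon\cS\to\fs\times\fs$ be the sampling map
\begin{align}
\Sigma_{\alpha,\beta,c}[f]=\Bigl(\bigl(f(\alpha a_n)\bigr)_{n\ge1},\
\bigl(\cA[f](\beta a_n+c)\bigr)_{n\ge1}\Bigr).
\end{align}
\end{definition}

The following theorem is the main result of the paper.

\begin{theorem}[Interpolation formula]\label{thm:main}
Suppose that $\alpha,\beta>0$ and $\alpha^3+\beta^3=1$. Then
$\Sigma_{\alpha,\beta,0}$ is a topological isomorphism from $\cS$ onto
$\fs\times\fs$. In particular, there are unique $p_n,q_n\in\cS$ with
\begin{align}
p_n(\alpha a_m)=\cA[q_n](\beta a_m)=\delta_{n,m},\qquad
\cA[p_n](\beta a_m)=q_n(\alpha a_m)=0
\end{align}
for all $m,n\ge1$, and every $f\in\cS$ satisfies
\begin{align}
f=\sum_{n=1}^\infty f(\alpha a_n)\,p_n+\sum_{n=1}^\infty\cA[f](\beta a_n)\,q_n,
\label{main}
\end{align}
where the series converge absolutely in every seminorm of $\cS$.
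\end{theorem}

\begin{proof}
Let $F=\cA_\alpha[f]$. Then $f=\cA_\alpha[F]$, and $\cA[f]=\cA_\beta J[F]$ by
(\ref{group}). Thus $\Sigma_{\alpha,\beta,0}$ is the composition of the
automorphism $\cA_\alpha$ with the isomorphism of Corollary~\ref{cor:dual}. The
functions $p_n$ and $q_n$ are the preimages of the unit vectors. Formula
(\ref{main}) is the preimage of the expansion of $\Sigma_{\alpha,\beta,0}[f]$ in
unit vectors, which converges absolutely in every seminorm of $\fs\times\fs$.
\end{proof}

\begin{remark}
In the symmetric case $\alpha=\beta=2^{-1/3}$, we have $q_n=\cA[p_n]$. In every
case, the functions $p_n$ and $q_n$ show that uniqueness is lost when any single
node is removed.
\end{remark}

\subsection{Reconstruction from the samples}

Suppose that $\alpha^3+\beta^3=1$ and $f\in\cS$. Let $N$ be defined for $0<s\le t$ by
(\ref{Ndef}) and (\ref{Mdef}). The function $f$ is recovered from its samples as
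follows.

\begin{enumerate}
\item On $[0,\infty)$, form the two orthogonal series
\begin{align}
\varphi_1=\sum_{n=1}^\infty\frac{f(\alpha a_n)}{\ai'(a_n)^2}\,u_{n,\alpha},\qquad
\varphi_2=\sum_{n=1}^\infty\frac{\cA[f](\beta a_n)}{\ai'(a_n)^2}\,u_{n,\beta}.
\end{align}
\item Solve the Volterra equation of the second kind
\begin{align}
\Psi(s)+\int_s^\infty N(t,s)\Psi(t)\d t=\varphi_1(s)-R_\alpha^\tr[\varphi_2](s),
\qquad s>0. \label{second}
\end{align}
\item Set $F_+=-\bigl(\Psi/(\mu t^2)\bigr)'$ and $F_-=\varphi_2-R_\beta^\tr[F_+]$, and
return $\cA_\alpha[F]$.
\end{enumerate}

\begin{theorem}
Equation (\ref{second}) has exactly one continuous solution on $(0,\infty)$ that
decays faster than every power of $t$ at infinity. With this solution, the
procedure returns $f$.
\end{theorem}

\begin{proof}
Let $F=\cA_\alpha[f]$. Applying Theorem~\ref{thm:alias} to $F$ and to $JF$ gives
\begin{align}
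F_++R_\alpha^\tr[F_-]=\varphi_1,\qquad F_-+R_\beta^\tr[F_+]=\varphi_2.
\end{align}
Eliminating $F_-$, we get $M^\tr[F_+]=\varphi_1-R_\alpha^\tr[\varphi_2]$. An
integration by parts shows that $\Psi(t)=\mu t^2\int_t^\infty F(r)\d r$ solves
(\ref{second}). On $[1,\infty)$, any rapidly decaying solution is obtained by
applying $I+Q^\tr$ to the right side, since $Q$ is tempered. The continuation to
$[\epsilon,1]$ is unique for every $\epsilon>0$, since it solves a Volterra equation
with continuous kernel.
\end{proof}

\subsection{A lower bound on the number of nodes}

The next theorem shows that no stable reconstruction can use asymptotically
fewer nodes. Its proof is a dimension count, in the manner of Landau
\cite{landau} and Kulikov \cite{kulikov}.

\begin{theorem}\label{thm:density}
Let $X,Y\subset\R$. Suppose that, for some $C$ and $m$, every $f\in\cS$ satisfies
\begin{align}
\|f\|_2\le C\sup_{x\in X}(1+|x|)^m|f(x)|+C\sup_{y\in Y}(1+|y|)^m|\cA[f](y)|.
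\label{stable}
\end{align}
Then, for every $0<\theta<1$,
\begin{align}
\liminf_{r\to\infty}
\frac{\#\bigl(X\cap[-\theta r,\infty)\bigr)+\#\bigl(Y\cap[-(1-\theta)r,\infty)\bigr)}{r^{3/2}}
\ge\frac{2}{3\pi}. \label{density}
\end{align}
The nodes of Theorem~\ref{thm:main} satisfy (\ref{stable}), and give equality in
(\ref{density}) for $\theta=\alpha^3$.
\end{theorem}

\begin{proof}
Fix $d<2/(3\pi)$. Since $\int_{-\theta}^{1-\theta}\sqrt{1-\theta-x}\d x=2/3$, we can
choose finitely many intervals $I_j$, numbers $\omega_j>0$, and functions
$\chi_j\in C_c^\infty(-\theta,1-\theta)$ with disjoint supports, such that $\chi_j=1$
on $I_j$, and
\begin{align}
x+\omega_j^2<1-\theta\ \text{ on }\operatorname{supp}\chi_j,\qquad
\frac1\pi\sum_j|I_j|\,\omega_j>d.
\end{align}
Let $E_r$ be the span of the functions $\chi_j(x/r)e^{i\nu x}$, where $\nu$ is an
integer multiple of $2\pi/(r|I_j|)$ and $|\nu|\le\omega_j\sqrt r$. For each $j$,
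these functions are orthogonal on $rI_j$. Hence, for large $r$, we have
$dr^{3/2}<\dim E_r=O(r^{3/2})$, and an element of $E_r$ of unit norm has
coefficients of size $O(r^{-1/2})$.

Suppose that $y\le-(1-\theta)r$. On the support of $\chi_j(x/r)$, the function
$\rho(x)=-(x+y+\nu^2)$ is at least $\epsilon|y|$, where $\epsilon>0$ is independent of
$r$, $y$, and $\nu$. For any smooth $v$ supported there, the Airy equation gives
\begin{align}
\int\ai(x+y)\,v\,e^{i\nu x}\d x
=-\int\ai(x+y)\bigl(2i\nu(v/\rho)'+(v/\rho)''\bigr)e^{i\nu x}\d x.
\end{align}
If $v^{(l)}=O(Ar^{-l})$ for all $l\ge0$, then the new amplitude satisfies the same
bounds with $A/|y|$ in place of $A$. By iteration, every $f\in E_r$ of unit norm
satisfies
\begin{align}
|\cA[f](y)|\le C_l\,r^2|y|^{-l},\qquad y\le-(1-\theta)r, \label{small}
\end{align}
for every $l$.

Suppose now that the numerator in (\ref{density}) is at most $dr^{3/2}$ for
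arbitrarily large $r$. For such $r$, there is an $f\in E_r$ of unit norm whose
samples vanish at all of the counted nodes. Since $f=0$ on
$(-\infty,-\theta r]$, formula (\ref{small}) shows that the right side of
(\ref{stable}) tends to zero. This contradiction proves (\ref{density}). The last
claim follows from the continuity of $\Sigma_{\alpha,\beta,0}^{-1}$ and from
(\ref{zeros}).
\end{proof}

\begin{remark}
The quantity $\frac{2}{3\pi}r^{3/2}$ is asymptotic to the sum of the squared
eigenvalues of the Airy integral operator $\mathcal{T}_{-r}$ of \cite{ss}. Thus,
to leading order, Theorem~\ref{thm:main} uses one sample per degree of freedom.
\end{remark}

\subsection{Sharpness in the parameters}

For an interval $I$, let
\begin{align}
\mathcal{E}_\gamma[f;I]=\int_I\bigl(\gamma^3|f'|^2+x|f|^2\bigr)\d x.
\end{align}
The way we use the following lemma is adapted from the proof of Theorem~1A in
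\cite{kns}.

\begin{lemma}\label{lem:sturm}
Let $f\in\cS$.
\begin{enumerate}
\item If $\alpha^3+\beta^3=1$, then
$\mathcal{E}_\alpha[f;\R]+\mathcal{E}_\beta[\cA[f];\R]=0$.
\item Suppose that $\phi(x)=\ai((x-c)/\gamma)$ has no zeros in the open interval
$I$, and that $f$ vanishes at the finite endpoints of $I$. Then
$\mathcal{E}_\gamma[f;I]\ge c\int_I|f|^2$, with equality only if $f$ is a multiple of
$\phi$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\cA[f]$. Then $g'=-\cA[f']$ and $xg=\cA[f''-xf]$. By unitarity,
$\|g'\|_2=\|f'\|_2$ and $\int x|g|^2+\int x|f|^2=-\|f'\|_2^2$, which proves the first
claim. For the second, we use $\gamma^3\phi''=(x-c)\phi$ and integrate by parts to
get
\begin{align}
\mathcal{E}_\gamma[f;I]-c\int_I|f|^2\d x=\gamma^3\int_I|f'-f\phi'/\phi|^2\d x.
\end{align}
The boundary terms $|f|^2\phi'/\phi$ vanish, because the zeros of $\phi$ are simple
and $\phi'/\phi=O(x^{1/2})$ at $+\infty$.
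\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\alpha,\beta>0$, $c\in\R$, and $S=\alpha^3+\beta^3$. The map
$\Sigma_{\alpha,\beta,c}\colon\cS\to\fs\times\fs$ is bijective if and only if $S=1$ and
$c=0$. More precisely,
\begin{enumerate}
\item if $S>1$, it has no continuous left inverse;
\item if $S=1$ and $c<0$, it is not injective;
\item if $S<1$, or if $S=1$ and $c>0$, it is not surjective.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and the open mapping theorem, it suffices to prove the
three numbered claims.

Suppose that $S>1$. A continuous left inverse would imply (\ref{stable}). However,
by (\ref{zeros}), the left side of (\ref{density}) with $\theta=\alpha^3/S$ equals
$\frac{2}{3\pi}S^{-1/2}$, which is too small.

Suppose that $S=1$ and $c<0$. Let $F(t)=\exp(-(t-t_0)^2/(4\sigma))$, where
$\sigma>0$. Completing the cube in (\ref{mult}) shows that $\cA_\gamma[F](x)$ is a
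nonzero multiple of
\begin{align}
e^{\sigma x/\gamma^3}\ai\bigl((x+t_0+\sigma^2/\gamma^3)/\gamma\bigr). \label{gauss}
\end{align}
We choose $\sigma$ so that $c=-\sigma^2(\alpha^{-3}+\beta^{-3})$, and let
$t_0=-\sigma^2/\alpha^3$. Then $f=\cA_\alpha[F]$ is a nonzero Schwartz function that
vanishes at every $\alpha a_n$. The Gaussian $JF$ is centered at $-t_0$, so, by
(\ref{group}) and (\ref{gauss}), $\cA[f]=\cA_\beta J[F]$ vanishes at every
$\beta a_n+c$.

In the remaining case, let $\alpha'=S^{-1/3}\alpha\ge\alpha$ and
$\beta'=S^{-1/3}\beta\ge\beta$, and write $x_n=\alpha a_n$ and $y_n=\beta a_n+c$. Either
$\beta'>\beta$ or $c>0$. By (\ref{zeros}), we can thus choose $n_0$ so large that
\begin{align}
\beta'a_{n_0}\le y_{n_0+1},\qquad
c+\frac{\pi^2(\beta'^3-\beta^3)}{(y_n-y_{n+1})^2}>0\quad\text{for all }n>n_0.
\label{n0}
\end{align}
Suppose that the map is surjective. Then the functions $f\in\cS$ with
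$f(x_n)=\cA[f](y_n)=0$ for all $n>n_0$ form a space of dimension at least $2n_0$.
We impose the further conditions
\begin{align}
f(\alpha'a_m)=0\ \text{ if }\alpha'a_m>x_{n_0+1},\qquad
\cA[f](\beta'a_m)=0\ \text{ if }\beta'a_m>y_{n_0+1}.
\end{align}
There are at most $n_0+(n_0-1)$ of these, so some $f\ne0$ satisfies all of them.
Let $g=\cA[f]$.

The prescribed zeros of $f$ cut the line into intervals, and so do those of $g$.
We apply the second part of Lemma~\ref{lem:sturm} on each interval. It gives
$\mathcal{E}_{\alpha'}[f;I]\ge0$ for the intervals to the right of $x_{n_0+1}$, and
$\mathcal{E}_{\beta'}[g;I]\ge0$ for those to the right of $y_{n_0+1}$. For $n>n_0$, the
lemma and the Wirtinger inequality give
\begin{align}
\mathcal{E}_{\alpha'}[f;(x_{n+1},x_n)]&\ge\mathcal{E}_\alpha[f;(x_{n+1},x_n)]\ge0,
\label{Ef}\\
\mathcal{E}_{\beta'}[g;(y_{n+1},y_n)]&\ge
\Bigl(c+\frac{\pi^2(\beta'^3-\beta^3)}{(y_n-y_{n+1})^2}\Bigr)
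\int_{y_{n+1}}^{y_n}|g|^2\d y. \label{Eg}
\end{align}
Since $\alpha'^3+\beta'^3=1$, the first part of the lemma shows that these
nonnegative terms add up to zero, so each of them vanishes. By (\ref{n0}) and
(\ref{Eg}), $g=0$ on $(-\infty,y_{n_0+1}]$. Thus $f=\cA[g]$ is Airy-bandlimited,
and it is entire, by the decay of $\ai$ at $+\infty$ (see \cite{ss}). By equality
in (\ref{Ef}), $f$ is a multiple of $\ai(x/\alpha)$ on an interval, and hence on
$\R$. As $\ai\notin L^2(\R)$, we conclude that $f=0$, which is a contradiction.
\end{proof}

\begin{observation}
The function $e^{\sigma x/\alpha^3}\ai(x/\alpha)$, which destroys uniqueness when
$c<0$, is the profile of the finite-energy Airy beam of Siviloglou and
Christodoulides \cite{sc}.
\end{observation}

\section{Applications}\label{sec:app}

In this section, we restate the results for two evolution equations.

\subsection{Sampling of the linear KdV equation}

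By a Schwartz solution of
\begin{align}
u_t+u_{xxx}=0, \label{kdv}
\end{align}
we mean a function with $\hat u(k,t)=e^{itk^3}\hat u(k,0)$ and $u(\cdot,0)\in\cS$.
For $t\ne0$, the fundamental solution of (\ref{kdv}) vanishes exactly on the
curves $x=a_n(3t)^{1/3}$, where the cube root is real. The values of a solution on
these curves, at one negative time and one positive time, are free and
complete data.

\begin{theorem}
Let $t_1<0<t_2$. For any $(f_n),(g_n)\in\fs$, there is exactly one Schwartz
solution of (\ref{kdv}) with
\begin{align}
u\bigl(a_n(3t_2)^{1/3},t_2\bigr)=f_n,\qquad u\bigl(a_n(3t_1)^{1/3},t_1\bigr)=g_n,
\qquad n\ge1,
\end{align}
and $u(\cdot,0)\in\cS$ depends continuously on the two sequences.
\end{theorem}

\begin{proof}
Let $F=J[u(\cdot,0)]$, $\alpha=(3t_2)^{1/3}$, and $\beta=(3|t_1|)^{1/3}$. By
(\ref{mult}), $u(x,t_2)=\cA_\alpha[F](x)$ and $u(-x,t_1)=\cA_\beta J[F](x)$. The claim is
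therefore Corollary~\ref{cor:dual}.
\end{proof}

\subsection{Discrete superpositions of Airy beams}

In normalized variables, a paraxial field in one transverse dimension satisfies
\begin{align}
\tfrac12\Phi_{ss}+i\Phi_\xi=0, \label{parax}
\end{align}
where $\xi$ is the propagation distance. We call the field tempered if
$\Phi(\cdot,0)\in\cS'$ and $\hat\Phi(k,\xi)=e^{-i\xi k^2/2}\hat\Phi(k,0)$. This includes
all fields of finite energy. The field with initial profile $\ai(s)$ is the
non-diffracting beam of Berry and Balazs \cite{bb},
\begin{align}
\Phi_{\ai}(s,\xi)=\ai(s-\xi^2/4)\exp\bigl(i(s\xi/2-\xi^3/12)\bigr).
\end{align}
The beams $\Phi_{\ai}(a_n\pm s,\xi)$ are exactly those translates of $\Phi_{\ai}$ and of
its mirror image that are dark at the point $s=\xi=0$.

\begin{theorem}
For every tempered solution of (\ref{parax}), there are unique sequences
$(c_n^\pm)$ of polynomial growth such that, for every $\xi\in\R$,
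\begin{align}
\Phi(s,\xi)=\sum_{n=1}^\infty c_n^+\Phi_{\ai}(a_n+s,\xi)
+\sum_{n=1}^\infty c_n^-\Phi_{\ai}(a_n-s,\xi),
\end{align}
with convergence in $\cS'$.
\end{theorem}

\begin{proof}
For $\xi=0$, this is Theorem~\ref{thm:basis} with $\alpha=\beta=1$. The propagator of
(\ref{parax}) is continuous on $\cS'$ and commutes with translations and with $J$,
so it can be applied term by term.
\end{proof}

\begin{remark}
The convergence cannot be pointwise in general, since every term vanishes at
$s=\xi=0$.
\end{remark}

\section{Conclusions}

In this paper, we show that a Schwartz function and its Airy transform can be
assigned arbitrary rapidly decreasing values at the points $\alpha a_n$ and
$\beta a_n$, where $\alpha^3+\beta^3=1$, and that these values determine the
function. The reconstruction consists of two orthogonal series and one Volterra
equation. The nodes attain the density bound of Theorem~\ref{thm:density}, and,
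within the family $\Sigma_{\alpha,\beta,c}$, no other choice of parameters gives a
bijection. The result yields a two-time sampling theorem for the linear KdV
equation, and a unique expansion of tempered paraxial fields in Airy beams.

Several questions are not addressed here. We have not found a closed form for
$p_n$ and $q_n$, and we have not determined the optimal loss of smoothness and
decay in the reconstruction, which would govern its numerical conditioning. The
proof also relies on the exact identity (\ref{null}), so it does not cover
irregular nodes.

\end{document}
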